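# On the Gain of a Learning Memory over Blind Random Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many observations a memory can save in the search for the minimum of a fixed Borel function on $[0,1]^m$. Observations are exact, the essential infimum is attained at most on a null set, and savings are measured against uniform blind search as the target level approaches that infimum. We construct a procedure that is asymptotically never slower than blind search and is faster by an unbounded factor on every continuous function. A conservation law limits such improvements. The gain that a procedure guarantees when the essential minimizers have volume at most $p$ has integral at most one over $p$. Every positive, nonincreasing, right-continuous profile obeying this bound can be guaranteed. One stored point gives unbounded gain on continuous functions and on the Sobolev class $W^{1,m}$. Memoryless procedures with Lipschitz moves cannot guarantee any speed-up on continuous functions, and no procedure can on $W^{1,r}$, $1\le r<m$.

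## I. Introduction

Blind search minimizes a function $Q$ by evaluating it at independent random points and keeping the best one. Devroye [1] extended the random optimization method of Matyas [2] with a memory of past trials. He proved convergence for Borel functions and expected the memory to speed up the search. For exact observations he distinguished two situations. In an *exhaustive* problem, values already seen say nothing about other values, and blind search is optimal. In other problems, for instance when $Q$ is continuous, it may pay to search near stored points. His theorems do not measure this benefit.

Later work obtains benefits for special classes. Devroye [3] concentrates the search near the minima of a continuous function. Appel, LaBarre and Radulović [4] obtain an adjustable constant-factor improvement over blind search for continuous functions, under conditions on the set of optimizers. Malherbe and Vayatis [5] dominate blind search when a Lipschitz constant is known, and Calvin [6] improves on nonadaptive search for Brownian paths.

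On the negative side, the no free lunch theorem [7] concerns finite domains. Its exact analogue fails for measurable random functions on a continuum, in the settings of [8,9]. That failure does not tell us whether blind search can be beaten in the long run. The rate results of [10,11] for noisy search do not address this either, since their candidate points are drawn independently.

We hold $Q$ fixed, let the search run indefinitely, and consider two questions.

(i) Can one procedure improve on blind search for all continuous functions without losing on any Borel function?

(ii) Which improvements can be guaranteed simultaneously, and when is memory needed?

Theorem 1 answers (i) affirmatively. Theorems 2–4 address (ii) with lower bounds and matching constructions. We know of no earlier answer to (i), or earlier form of the conservation law in Theorem 2.

Several tools are borrowed. Hidden wells are standard in global optimization [12]. Changing a guess after each refutation, and diagonalizing against a learner, come from Gold [13]. Dividing effort among ranked guesses goes back at least to Levin [14]. The passage from a random function to a fixed one is familiar from individual lower bounds in learning theory [15].

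## II. Problem Formulation

Let $B=[0,1]^m$, let $G$ be the uniform distribution on $B$, and let $\|\cdot\|$ be the maximum norm. For a Borel function $Q:B\to\mathbb R$, put $q_{\min}=\operatorname{ess\,inf}Q$. We call $Q$ *admissible* if $G\{Q=q_{\min}\}=0$. Otherwise blind search reaches $q_{\min}$ in finite expected time.

A *procedure* chooses trial points $W_1^*,W_2^*,\dots$ and observes $Q$ there. Each trial is a measurable function of the earlier trials, their values, and a random seed $\xi$ independent of $Q$. Memory and computation are unrestricted. The *basepoint* $W_n$ is a best point among the first $n$ trials, and $Y_n=Q(W_n)$.

For $y>q_{\min}$ define
$$A_y=\{Q\le y\},\qquad u(y)=G(A_y),\qquad \tau_y=\inf\{n:Y_n\le y\}.$$
Blind search has $E\tau_y=1/u(y)$. The *gain* of a procedure on an admissible $Q$ is therefore defined as
$$g(Q)=\liminf_{y\downarrow q_{\min}}\frac1{u(y)\,E\tau_y}.\tag{1}$$
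Blind search has gain 1 on every admissible function.

The set of *essential minimizers* is
$$K=\{w:\ G(N\cap A_y)>0\text{ for every neighborhood }N\text{ of }w\text{ and every }y>q_{\min}\}.$$
Put $p(Q)=G(K)$. Since $K$ is closed, $p(Q)<1$ unless $K=B$. If $Q$ is lower semicontinuous at $w\in K$, then $Q(w)\le q_{\min}$. Thus $p(Q)=0$ for every admissible function that is continuous, lower semicontinuous or Riemann integrable.

The *guarantee* of a procedure is the nonincreasing function
$$\Gamma(p)=\inf\{g(Q):Q\text{ admissible},\ p(Q)\le p\},\qquad 0\le p\le1.\tag{2}$$

Finally, a procedure is *memoryless with Lipschitz moves* if, for some constant $L$ and all $n\ge2$,
$$W_n^*=\Phi_n(W_{n-1},Y_{n-1},\xi),\qquad \|\Phi_n(w,y,\xi)-\Phi_n(w',y,\xi)\|\le L\|w-w'\|.\tag{3}$$
This covers all mixtures of blind trials and additive steps from the basepoint, projected onto $B$. The mixing weights and step distributions may depend on $n$ and $Y_{n-1}$. The Lipschitz condition prevents a procedure from reading a history hidden in the digits of its basepoint.

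## III. Optimization Procedures

The first two procedures remember only records. Some trials are designated blind and are drawn from $G$. Call them $X_1,X_2,\dots$. The point $X_i$ is a *record* if $Q(X_i)<Q(X_j)$ for all $j<i$. Let $Z_1,Z_2,\dots$ be the successive records, and put
$$D_k(w)=\min_{i\le k}\big(\|w-Z_i\|+1/i\big),\qquad \pi_k(w)=G\{w':D_k(w')\le D_k(w)\}.\tag{4}$$
Thus $\pi_k$ ranks the points of $B$ by their closeness to records, favoring late records. The level sets of $D_k$ are null, so $\pi_k$ is uniform on $[0,1]$ under $G$.

When $k$ records are known, the procedure forms a probability density $f_k\ge\alpha$, where $\alpha\in(0,1)$ is fixed and $f_0=1$. The next trial is blind with probability $\alpha$, and otherwise has density $(f_k-\alpha)/(1-\alpha)$. Its overall density is $f_k$. This is an algorithm of the class in [1], with one observation per iteration and no resampling. After $n$ trials it has stored at most $1+\log n$ records on average.

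**Procedure P1.** Enumerate as $E_1,E_2,\dots$ the nonempty intersections of $B$ with open rational cubes. Keep an index $i$, initially 1, and increase it by one whenever a new record falls in $E_i$. Use $\alpha=1/2$ and
$$f_k=1-\frac{\mathbf 1_{E_i}}{2i}+\frac{G(E_i)}{4i\sqrt{\pi_k}}.\tag{5}$$
The procedure withdraws effort from one cube and spends it near the records. When a record appears in that cube, it tries another cube and withdraws a smaller fraction.

**Procedure P2.** Let $s:[0,1]\to(0,\infty]$ be nonincreasing and right-continuous, with $\int_0^1s\le1$. Add a constant if necessary to make the integral 1. Use $\alpha=s(1)/2$ and $f_k=s(\pi_k)$.

**Procedure P3.** This procedure runs in independent cycles. In cycle $j$:

(i) Draw an integer $d\ge1$ with probability $c\,d^{-3}$, where $c$ is the normalizing constant.

(ii) Make $d$ blind trials and retain the best one, $Z$.

(iii) Make $d$ independent trials uniformly in $Z+[-h,h]^m$, where $h=(d/j)^{1/m}$, projecting onto $B$ when necessary.

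Besides the basepoint, P3 stores one point and its value. Its counters do not depend on the observations.

## IV. Theorems on the Gain

All four theorems are proved in the Appendix.

**Theorem 1.** For every admissible $Q$, procedure P1 satisfies

(a) $g(Q)\ge1$;

(b) $g(Q)>1$ if $K\ne B$;

(c) $g(Q)=\infty$ if $p(Q)=0$, and in particular if $Q$ is continuous.

Blind search can therefore be improved at no asymptotic cost on any admissible function. The next theorem determines which uniform improvements are possible.

**Theorem 2.** Every procedure satisfies
$$\int_0^1\Gamma(p)\,dp\le1,\tag{6}$$
even if (2) is restricted to bounded upper semicontinuous functions. Conversely, if $s:[0,1]\to(0,\infty]$ is nonincreasing and right-continuous with $\int_0^1s\le1$, then P2 has $\Gamma\ge s$.

For a given $p>0$, the supremum of $\Gamma(p)$ over all procedures is thus exactly $1/p$. No procedure comes within a constant factor of this for all $p$. Moreover, a procedure with $g\ge1$ on all admissible functions has $\Gamma(p)=1$ for every $p>0$. So the margin in Theorem 1(b) cannot be made uniform, and part (c) cannot be extended to any class $\{p(Q)\le p\}$ with $p>0$.

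The exception in Theorem 1(b) is also necessary. The following random function behaves asymptotically like an exhaustive problem, even for a procedure that knows its distribution.

**Theorem 3.** There is a random function $Q:B\to[0,1]$ that is almost surely admissible, upper semicontinuous, and in $W^{1,r}$ for all $1\le r<m$, such that every procedure satisfies

(a) $\displaystyle\liminf_{n\to\infty}P\big(n\,G\{Q<Y_n\}>t\big)\ge e^{-t}$ for every $t>0$;

(b) $g(Q)\le1$ for almost every $Q$.

The probability in (a) is over both $Q$ and the seed, and blind search attains the bound. By (b), a single function defeats any given countable family of procedures.

**Theorem 4.**

(a) For every procedure satisfying (3), there is an admissible continuous $Q$ with exactly two global minimizers such that $g(Q)\le1$.

(b) Procedure P3 has $g(Q)=\infty$ for every admissible $Q$ that is continuous or belongs to $W^{1,m}$.

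On continuous functions, one stored point thus raises the best guaranteed gain from 1 under (3) to infinity. Theorems 3 and 4 also locate the Sobolev threshold exactly. The best gain that can be guaranteed on admissible functions in $W^{1,r}$ is 1 for $1\le r<m$, and is infinite for $r\ge m$.

**Remark 1.** Infinite gain comes with no universal rate. Let $\omega(u)\to\infty$ as $u\to0$. Starting from $C_0=B$, cut the concentric half-size cube of $C_{k-1}$ into $M_k$ equal cubes, and choose $C_k$ uniformly among them. Lower $Q$ continuously inside $C_k$, to the value $2^{-k}$ on its concentric half-size cube. The limit is continuous.

Averaged over this function, any procedure needs at least $M_k/2$ trials to enter the interior of $C_k$. Hence $u(y)E\tau_y\ge4^{-m}G(C_{k-1})/2$ at $y=2^{-k}$. This exceeds $1/\omega(u(y))$ if $M_k$ is large enough.

**Remark 2.** Theorem 1 and the converse in Theorem 2 extend to unbiased independent observations with uniformly bounded variance, if $\tau_y$ counts the observations until the first *visit* to $A_y$.

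After trial $2^j$, take $j^5$ new observations at each of the first $j$ blind points, as far as they are available. Declare a point a record if its average is more than $2/j$ below those of all earlier blind points. By Chebyshev's inequality and the Borel–Cantelli lemma, every record is eventually declared, and only finitely many other points are. The proofs then apply with the $Z_k$ listed in order of declaration. The extra cost by trial $n$ is $O(\log^7n)$. We do not claim that such a visit can be recognized as quickly.

## V. Conclusion

For exact observations on the cube, the expectation in [1] that memory speeds up the search is correct. Remembering the records gives an unbounded gain on every admissible continuous function and no asymptotic loss on any admissible Borel function. Inequality (6) limits what any memory can guarantee, and below the Sobolev exponent $m$ no speed-up can be guaranteed.

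These results are asymptotic. In particular, the lower bounds in Theorems 2 and 4(a) produce a sequence of difficult levels, whereas Theorem 3(a) holds at all large budgets. The cost of recognizing a good point under noise is not treated here.

## VI. Appendix

Write $G_y=G(\,\cdot\mid A_y)$, and call a Borel set $E$ *negligible* if $G_y(E)\to0$ as $y\downarrow q_{\min}$. In Lemmas 1–3, $Q$ is fixed and admissible. There are then infinitely many records almost surely, and their values tend to $q_{\min}$.

**Lemma 1.** Almost surely, the following hold for every $i$.

(a) If $E_i$ contains finitely many records, it is negligible.

(b) If the closure of $E_i$ is disjoint from $K$, then $E_i$ contains finitely many records.

*Proof.* Suppose $G_{y_j}(E_i)\ge\eta>0$ along a sequence $y_j\downarrow q_{\min}$. The first blind trial in $A_{y_j}$ is a record with distribution $G_{y_j}$, and its index tends to infinity almost surely. Thus $E_i$ contains infinitely many records with probability at least $\eta$. This event is invariant under finite permutations of $X_1,X_2,\dots$, so it has probability 1 by the Hewitt–Savage law. This proves (a).

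In (b), compactness gives $G(E_i\cap A_y)=0$ for some $y>q_{\min}$. All but finitely many records lie in $A_y$, and almost surely no blind trial lies in this null set. ∎

**Lemma 2.** Almost surely, for every $\eta>0$ there is a set with negligible complement on which $\pi_k\le p(Q)+\eta$ for all large $k$.

*Proof.* The 1-Lipschitz functions $D_k$ decrease uniformly to a function $D$. Its zero set is the set of cluster points of the records, which lies in $K$ by Lemma 1(b). Choose $\delta>0$ with $G\{D\le2\delta\}\le p(Q)+\eta$.

For large $k$ we have $D\le D_k\le D+\delta$. On $\{D<\delta\}$ it follows that $\pi_k\le G\{D\le2\delta\}$. The compact set $\{D\ge\delta\}$ contains no cluster point, so it is covered by finitely many $E_i$, each containing finitely many records. It is negligible by Lemma 1(a). ∎

**Lemma 3.** For P1 or P2, define the random variable
$$\gamma=\liminf_{k\to\infty,\ y\downarrow q_{\min}}\int f_k\,dG_y .$$
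If $\gamma\ge a$ almost surely for a constant $a\in(0,\infty]$, then $g(Q)\ge a$. If $\gamma>1$ almost surely, then $g(Q)>1$.

*Proof.* Let $f^{(n)}$ be the conditional density of trial $n$ given the past. Put
$$T_y=u(y)\tau_y,\qquad \gamma_y=\frac1{\tau_y}\sum_{n\le\tau_y}\int f^{(n)}dG_y.$$
Since $f^{(n)}\ge\alpha$, the time $\tau_y$ is dominated by a geometric variable, and $ET_y^2\le2/\alpha^2$. Conditioning on the past gives
$$1=\sum_nP(\tau_y=n)=E\sum_{n\le\tau_y}\int_{A_y}f^{(n)}dG=E(T_y\gamma_y).$$

Every trial has a density, so $\tau_y\to\infty$ almost surely. Hence $\liminf\gamma_y\ge\gamma$. For finite $b>0$, the variable $(\min(\gamma,b)-\gamma_y)_+$ is bounded and tends to zero. The Cauchy–Schwarz inequality now gives
$$\limsup_{y\downarrow q_{\min}}E\big(T_y\min(\gamma,b)\big)\le1.\tag{7}$$
This proves the first assertion.

If $\gamma>1$ almost surely, the second moment bound lets us choose $b>1$ with $E(T_y;\gamma<b)\le1/2$ for all $y$. Since $\min(\gamma,b)\ge b-(b-1)\mathbf 1_{\{\gamma<b\}}$, inequality (7) yields $\limsup ET_y\le(b+1)/(2b)<1$. ∎

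**Proof of Theorem 1.** If the index $i$ tends to infinity, then (5) gives $\gamma\ge1$. If it stops at a value $i$, then $E_i$ contains finitely many records and is negligible. In that case Lemma 2 gives
$$\gamma\ge1+\frac{G(E_i)}{4i\sqrt{p(Q)}},\tag{8}$$
where the right side is infinite if $p(Q)=0$. So $\gamma\ge1$ in both cases.

If $K\ne B$, some $E_j$ has closure disjoint from $K$ and therefore contains finitely many records. It also contains infinitely many of the sets $E_i$. Passing each of them requires a new record in $E_j$, so the index stops almost surely and (8) holds. All three assertions follow from Lemma 3. ∎

The lower bounds use two observations. First, if two functions agree outside a set, runs on them with the same seed make the same trials up to and including the first entrance into that set.

Second, take disjoint open boxes in a region and select each with probability $\rho$, independently of one another and of a given run. If $N$ of the first $n$ trials of that run lie in the region, they meet at most $N$ boxes. Thus, by Jensen's inequality,
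$$P(\text{these trials miss all selected boxes})\ge E(1-\rho)^N\ge(1-\rho)^{EN}.\tag{9}$$

**Lemma 4.** Fix a procedure, integers $J\le d$, and positive numbers $s_1,\dots,s_J$ with sum greater than $d$. Put $B_j=((j-1)/d,j/d)\times(0,1)^{m-1}$. For every Borel function $F$ and finite measure $\mu$ on $B$, there are $j\le J$, an open set $S\subset B_j$ and an integer $N$ such that
$$\mu(S)\le1,\qquad G(S)\,E\min(\sigma,N)>1/s_j,\tag{10}$$
where $\sigma$ is the first time the run on $F$ enters $S$.

*Proof.* For the run on $F$ and real $t>0$, put
$$x_j(t)=\frac dt\,E\,\#\{n\le t:W_n^*\in B_j\}.$$
Then $\sum_jx_j(t)\le d$. Choose a sequence $R\to\infty$ along which each average $R^{-1}\int_0^Rx_j(e^r)\,dr$ has a limit $\bar x_j$. Some $j\le J$ has $\bar x_j<s_j$. Fix it, and choose $T$ with $\int_0^Te^{-t\bar x_j}dt>1/s_j$. Define
$$I(u)=\int_0^T\exp\big(-t\,x_j(t/u)\big)\,dt.$$
Since $x_j$ is bounded, replacing $e^r$ by $te^r$ does not change its limiting average. Jensen's inequality and bounded convergence give, along the chosen sequence,
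$$\liminf R^{-1}\int_0^RI(e^{-r})\,dr\ge\int_0^Te^{-t\bar x_j}dt .$$
Consequently $\limsup_{u\to0}I(u)>1/s_j$.

Cut $B_j$ into congruent open boxes, select each independently with probability $ud$, and let $S$ be their union. By (9), uniformly in the mesh,
$$E\min(u\sigma,T)\ge\int_0^T(1-ud)^{t\,x_j(t/u)/(ud)}dt=I(u)-o(1).$$
For some $\varepsilon>0$, this is at least $1/s_j+2\varepsilon$ for arbitrarily small $u$. For such $u$, the variable $E(\min(u\sigma,T)\mid S)$ is bounded by $T$, so it exceeds $1/s_j+\varepsilon$ with probability at least $\varepsilon/T$.

Also $P(\mu(S)>1)\le ud\,\mu(B)$. Fix such a $u$ for which this is below $\varepsilon/(2T)$. As the mesh is refined, $G(S)/u\to1$ in probability. Some realization of $S$ therefore satisfies (10) with $N=\lceil T/u\rceil$. ∎

**Proof of Theorem 2.** For P2, Lemma 2 and right-continuity give $\gamma\ge s(p(Q))$. Lemma 3 proves the converse assertion.

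Suppose now that a procedure violates (6), with $\Gamma$ defined over bounded upper semicontinuous functions. Lower Riemann sums give $J\le d$ and numbers $0<s_j<\Gamma(j/d)$, $j\le J$, with sum greater than $d$.

Start with $F_0=1$. At step $k$, apply Lemma 4 to $F_{k-1}$ and the measure
$$\mu=2^k\Big(G+\sum_{i<k}\mu_i\Big),$$
obtaining $j_k$, $S_k$ and $N_k$. Let $\varepsilon_k>0$ be the slack in the strict inequality of (10). Define $\mu_k$ as $N_k/\varepsilon_k$ times the sum of the distributions of the first $N_k$ trials on $F_{k-1}$. Put $F_k=2^{-k}$ on $S_k$ and $F_k=F_{k-1}$ elsewhere.

The decreasing limit $Q$ is bounded and upper semicontinuous. We have $\{Q\le2^{-k}\}=\bigcup_{i\ge k}S_i$, and $Q=F_{k-1}$ outside this set. Since $0<G(S_k)\le2^{-k}$, the function is admissible with $q_{\min}=0$.

For $i>k$ we have $\mu_k(S_i)\le2^{-i}$. So the run on $F_{k-1}$ enters $\bigcup_{i>k}S_i$ within $N_k$ trials with probability at most $\varepsilon_k/N_k$. These later sets reduce the expectation in (10) by at most $\varepsilon_k$. Hence, for the run on $Q$,
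$$u(2^{-k})\,E\tau_{2^{-k}}\ge1/s_{j_k}.$$

Let $j$ be the largest index occurring infinitely often among the $j_k$. Then $g(Q)\le s_j$. All late sets $S_k$ lie in $B_1\cup\dots\cup B_j$, so $p(Q)\le j/d$. This contradicts $s_j<\Gamma(j/d)$. ∎

**Lemma 5.** Let $Q$ be a random admissible function with $q_{\min}=0$. Let $y_k\downarrow0$ and $u_k>0$ be constants. Suppose that $\liminf u(y_k)/u_k\ge1$ almost surely, and that $\liminf P(u_k\tau_{y_k}>t)\ge e^{-t}$ for every $t>0$. Then
$$E\min(1/g(Q),T)\ge1-e^{-T}\quad\text{for every }T>0.$$

*Proof.* The variables $E(\min(u_k\tau_{y_k},T)\mid Q)$ lie in $[0,T]$. Their upper limit is at most $\min(1/g(Q),T)$, and the lower limit of their means is at least $\int_0^Te^{-t}dt$. Apply the reverse Fatou lemma. ∎

The next two constructions use *layers of wells*, indexed by $k\ge2$. To form layer $k$ with density $\rho_k$ and height $y_k$ in a cube $V$, cut $V$ into the smallest possible number of equal cubes that is at least $k^4/\rho_k$. Let $h_k$ be their side. Select each cube independently with probability $\rho_k$. The *core* of a selected cube is the concentric closed cube of side $(1-1/k)h_k$. Put
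$$\varphi_k(w)=\min\Big(1,\ y_k+\frac{2k}{h_k}\operatorname{dist}(w,\text{union of the cores})\Big).$$
This function is continuous. It equals $y_k$ on the cores and 1 outside the interiors of the selected cubes. By Chebyshev's inequality, the number selected has relative deviation greater than $1/k$ from its mean with probability at most $k^{-2}$. Almost surely, therefore, it is $O(k^4)$, and the cores have total volume $(1+o(1))\rho_kG(V)$.

**Proof of Theorem 3.** Take independent layers in $B$ with $\rho_k=e^{-\sqrt k}$ and $y_k=2^{-k}$. Let $Q=\inf_k\varphi_k$, which is upper semicontinuous. Put $u_k=\sum_{i\ge k}\rho_i$. Then $u_{k+1}/u_k\to1$ and $\sum_k\sqrt{u_k}<\infty$.

Let $S_k$ be the union of the open selected cubes of all layers $i\ge k$. The set $A_{y_k}$ lies in $S_k$ and contains the cores of these layers. The pairwise overlaps between these layers have expected total volume at most $u_k^2$. By Markov's inequality and the Borel–Cantelli lemma, that volume is eventually at most $u_k^{3/2}$. Thus
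$$u(y_k)/u_k\to1\quad\text{almost surely}.\tag{11}$$
In particular, $Q$ is admissible with $q_{\min}=0$.

For $1<r<m$ we have $\int|\nabla\varphi_k|^r=O(k^{4+r}h_k^{m-r})$. This is summable because $h_k^m\le\rho_k$. The finite minima of the $\varphi_k$ are therefore bounded in $W^{1,r}$, and they converge to $Q$ in $L^r$. Hence $Q\in W^{1,r}$. The case $r=1<m$ follows by inclusion.

Outside $S_k$, the function $Q$ equals $\min_{i<k}\varphi_i$. The run on this latter function is independent of the layers $i\ge k$. Conditioning on that run and applying (9) to each layer gives, for large $k$ and all $n$,
$$P(\tau_{y_k}>n)\ge\prod_{i\ge k}(1-\rho_i)^n\ge(1-u_k)^n.\tag{12}$$
Given $t'>t$, choose $k=k(n)$ with $nu_k\to t'$. On the event in (12), $G\{Q<Y_n\}\ge u(y_k)$. By (11), the lower limit in (a) is at least $e^{-t'}$. Letting $t'\downarrow t$ proves (a).

For fixed $j$ and large $k$, inequality (12) also holds conditionally on the layers up to $j$. Lemma 5 gives
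$$E\big(\min(1/g(Q),T)\mid\text{layers up to }j\big)\ge1-e^{-T}.$$
Let $j\to\infty$, using bounded martingale convergence, and then let $T\to\infty$. This proves (b). ∎

**Proof of Theorem 4(a).** We construct two basins that take turns being the deeper one. Cubes and distances in the construction are taken modulo 1.

For $k\ge2$, let $C_k$ and $V_k$ be closed cubes with centers $a_k,b_k$ and deterministic sides $c_k,v_k$. Take $a_2$ at the center of $B$, take $b_2$ uniform, and put $v_2=1/4$. Set
$$a_{k+1}=a_k+c_kU_k,\qquad b_{k+1}=b_k+v_kU_k',$$
with all $U_k,U_k'$ independent and uniform on $[-1/4,1/4]^m$. Each $b_k$ is then uniform and independent of $(a_k,\xi)$.

Choose the sides recursively, each at most one eighth of its predecessor, with $c_k\le v_k/k$. Put
$$n_k=\lceil kc_k^{-m}\rceil,\qquad \rho_k=\frac1{kn_k},\qquad u_k=\rho_kv_k^m,$$
and take the next sides so small that
$$(6c_{k+1}/c_k)^m+(6v_{k+1}/v_k)^m\le u_k/k.\tag{13}$$
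Let $y_k=4^{-k}$, and let $\varphi_k$ be a layer in $V_k$ with density $\rho_k$ and height $y_k$, selected independently of everything else. Define
$$\psi_k=\min\Big(1,\ 3y_k+\frac{\operatorname{dist}(\cdot,V_k)}{v_k},\ 2y_k+\frac{\operatorname{dist}(\cdot,C_k)}{c_k}\Big),\qquad Q=\inf_k\min(\psi_k,\varphi_k).$$

The concentric triples of $C_{k+1}$ and $V_{k+1}$ lie in $C_k$ and $V_k$. So terms of index greater than $k$ matter only in $C_k\cup V_k$, where $\psi_k\le3y_k$. The finite minima therefore converge uniformly, and $Q$ is continuous. Almost surely it vanishes at exactly two points, $\lim a_k$ and $\lim b_k$. It is admissible, and the cores of layer $k$ give $\liminf u(y_k)/u_k\ge1$.

Suppose that $g(Q)>1$ almost surely. Since $C_k\subset A_{2y_k}$, we then have $E(\tau_{2y_k}\mid Q)\le c_k^{-m}$ for all large $k$, almost surely. Markov's inequality and bounded convergence give
$$P(\tau_{2y_k}\le n_k)\to1.\tag{14}$$

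Let $F_k$ be the minimum of $\psi_k$ and all terms of smaller index. Its minimum is $2y_k$, attained exactly on $C_k$. It agrees with $Q$ outside the set $S_k$ formed by the open selected cubes of layer $k$ and the triples of $C_{k+1}$ and $V_{k+1}$. In particular, $A_{y_k}\subset S_k$.

The run on $F_k$ is independent of $U_k$, $U_k'$ and the selections in layer $k$. By (13), each of its trials lies in one of the two triples with probability at most $u_k/k$. It therefore enters $S_k$ by time $n_k$ with probability at most $n_k(\rho_k+u_k/k)\to0$. Together with (14), this shows that with probability tending to 1, the run on $F_k$ has its basepoint in $C_k$, with value $2y_k$, from time $n_k$ onward.

On that event, (3) places each later trial within $Lc_k$ of $\Phi_n(a_k,2y_k,\xi)$. These comparison points are independent of $b_k$. Let $N$ count those with $2\le n\le t/u_k$ that lie within $Lc_k$ of $V_k$. Then
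$$EN\le(t/u_k)(v_k+2Lc_k)^m=(1+o(1))\,t/\rho_k.$$
With probability tending to 1, at most $n_k+N$ of the first $t/u_k$ trials on $F_k$ lie in $V_k$. Using (9) for the layer and (13) for the triples, we get
$$P(u_k\tau_{y_k}>t)\ge E(1-\rho_k)^{n_k+N}-t/k-o(1)\ge e^{-t}-o(1).$$
Lemma 5 now gives $E(1/g(Q))\ge1$, contradicting our supposition. Thus $g(Q)\le1$ with positive probability. ∎

**Proof of Theorem 4(b).** Write $u=u(y)$, and let $J$ be the first cycle containing a trial in $A_y$. Cycle lengths are identically distributed with finite mean, so Wald's identity gives $E\tau_y\le2\,Ed\cdot EJ$. Every cycle contains a blind trial, so $P(J>j)\le(1-u)^j$ and $uJ$ is uniformly integrable. It suffices to show that $uJ\to0$ in probability.

Fix $\delta\in(0,1/2)$ and an integer $M$. Choose $q_{\min}<z'<z$ with $u(z)\le1/(2M)$. Call a dyadic cube *low* if at least half of it lies in $A_z$. Let $b(v)$ be the volume of the part of $A_{z'}$ covered by dyadic cubes of volume $v$ that are not low. We claim that
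$$b(v)=o(v).\tag{15}$$

For continuous $Q$, uniform continuity gives $b(v)=0$ for small $v$. For $Q\in W^{1,m}$, put $e_C=\int_C|\nabla Q|^m$. The Sobolev–Poincaré inequality [16, Ch. 7], applied with exponent $2m$ and rescaled to a cube $C$ of volume $v$, gives
$$v^{-2}\int_C\int_C|Q(w)-Q(w')|^{2m}\,dw\,dw'\le\kappa_m e_C^2,$$
where $\kappa_m$ depends only on $m$. If $C$ is not low, the left side is at least $(z-z')^{2m}G(A_{z'}\cap C)/(2v)$. Therefore $b(v)=O(v\sum_Ce_C^2)$. Since $\sum_Ce_C$ is fixed and $\max_Ce_C\to0$, this proves (15).

Now take $y\le z'$, and consider a cycle with $\delta/u<j\le2\delta/u$ and $d\le M$. Use dyadic cubes whose side lies in $(h/2,h]$. Their volume $v$ is at most $Mu/\delta$. By (15), for small $u$ at least half of $A_y$ lies in low cubes, uniformly in these $j$ and $d$.

For a low cube $C$, the retained point $Z$ lies in $C$ if exactly one of the $d$ blind trials lies in $A_z$ and that trial lies in $C$. Hence
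$$P(Z\in C)\ge d\,(v/2)\,(1-u(z))^{d-1}\ge dv/4.$$
Given $Z\in C$, each local trial enters $A_y$ with probability at least $\theta_C=G(A_y\cap C)/(2h)^m$. Since $\theta_C\le uj/d\le1/d$, at least one of the $d$ local trials does so with probability at least $d\theta_C/2$. Summing over low cubes and using $v/(2h)^m\ge4^{-m}$, the cycle succeeds with probability at least $4^{-m-2}d^2u$.

Averaging over $d$, each cycle in this range succeeds with probability at least $c\,4^{-m-2}u\log M$. The cycles are independent, so
$$\limsup_{y\downarrow q_{\min}}P(uJ>2\delta)\le\exp(-c\,4^{-m-2}\delta\log M).$$
Letting $M\to\infty$ completes the proof. ∎

## VII. Bibliography

[1] L. P. Devroye, "On random search with a learning memory," *Proc. IEEE Conf. Cybernetics and Society*, 1976, 704–711.

[2] J. Matyas, "Random optimization," *Automation and Remote Control* 26, 1965.

[3] L. P. Devroye, "Progressive global random search of continuous functions," *Mathematical Programming* 15, 1978.

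[4] M. J. Appel, R. LaBarre and D. Radulović, "On accelerated random search," *SIAM J. Optimization* 14, 2004.

[5] C. Malherbe and N. Vayatis, "Global optimization of Lipschitz functions," *Proc. ICML*, 2017.

[6] J. M. Calvin, "Average performance of a class of adaptive algorithms for global optimization," *Annals of Applied Probability* 7, 1997.

[7] D. H. Wolpert and W. G. Macready, "No free lunch theorems for optimization," *IEEE Trans. Evolutionary Computation* 1, 1997.

[8] A. Auger and O. Teytaud, "Continuous lunches are free plus the design of optimal optimization algorithms," *Algorithmica* 57, 2010.

[9] A. Alabert, A. Berti, R. Caballero and M. Ferrante, "No-free-lunch theorems in the continuum," *Theoretical Computer Science* 600, 2015.

[10] A. Carpentier and M. Valko, "Simple regret for infinitely many armed bandits," *Proc. ICML*, 2015.

[11] Z. Zhou and J. C. Spall, "Blind random search with noisy measurements: almost sure convergence and convergence rates," arXiv:2610.33302, 2026.

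[12] C. P. Stephens and W. Baritompa, "Global optimization requires global information," *J. Optimization Theory and Applications* 96, 1998.

[13] E. M. Gold, "Language identification in the limit," *Information and Control* 10, 1967.

[14] L. A. Levin, "Universal sequential search problems," *Problems of Information Transmission* 9, 1973.

[15] A. Antos and G. Lugosi, "Strong minimax lower bounds for learning," *Machine Learning* 30, 1998.

[16] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, 1983.
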